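# A Short Convergence Proof for Hybrid Stochastic Gradient Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li, Shen, Xie and Qian (2021) introduced Hybrid Stochastic Gradient Hamiltonian Monte Carlo (HSG-HMC), a sampler that uses one sample per iteration, and bounded its 2-Wasserstein error for dissipative nonconvex potentials. We give a short proof of their main theorem. A martingale identity and the energy balance of the dynamics control the gradient error. One application of Itô's formula and the Cauchy–Schwarz inequality then convert a relative entropy bound into a Wasserstein bound. No discrete-time Lyapunov estimate is needed, and no moment of order above two. The bound holds under the same assumptions and for a larger range of stepsizes and iteration counts. Our explicit prefactor differs from the printed one, which we recover in a natural parameter regime and show to be incorrect in general.

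## Introduction

Many Bayesian computations require samples from a density on $\mathbb R^d$ of the form

$$p^*(x)\propto \exp(-f(x)), \tag{1}$$

where $f$ is smooth, possibly nonconvex, and accessible only through noisy gradients. Stochastic gradient Hamiltonian Monte Carlo methods discretize the underdamped Langevin dynamics with an estimate in place of $\nabla f$. The guarantees of Gao, Gürbüzbalaban, and Zhu (2018) and Zou, Xu, and Gu (2019) rely on large mini-batches to keep this estimate accurate. HSG-HMC (Zhang et al. 2021) uses a recursive single-sample estimator instead. Its main theorem bounds the Wasserstein error after $K$ steps of size $\eta$ by

$$\Gamma_1\big(\gamma^2K\eta^3+4\eta\ln K+C\eta^3K^2\big)^{1/4}+\Gamma_0e^{-\mu_*K\eta}.$$

Two things make proofs of such bounds long. First, the error of the estimator depends on the movement of the iterates, which in turn depends on that error. Zhang et al. bound both by induction, using a discrete-time Lyapunov function under seven restrictions on the stepsize. Second, Girsanov's theorem controls only relative entropy. The usual passage to the Wasserstein distance requires exponential moments of the diffusion and the weighted Pinsker inequality of Bolley and Villani (2005).

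This paper avoids both steps. Its contributions are as follows.

- We bound the gradient error by the *time integral* of the squared velocity, and bound that integral by the gradient error through the energy balance. Substituting one linear inequality into the other replaces the induction.
- We bound a Lyapunov function, path by path, by a square-integrable term plus a term with small mean. This is enough to pass from entropy to the Wasserstein distance by Cauchy–Schwarz.
- We obtain the theorem under a single condition on $K\eta^2$, weaker than the original hypotheses. Only the formula for $\Gamma_1$ changes, and Proposition 1 shows that some change is unavoidable.

## Notation and Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $p_Z$ for the law of $Z$, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The 2-Wasserstein distance is $\mathcal W_2$ and relative entropy is $\mathrm{KL}$. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ suppress logarithmic factors.

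### Stochastic Gradient Hamiltonian Monte Carlo Methods

Fix a friction $\gamma>0$ and an inverse mass $u>0$. These methods approximate the underdamped Langevin dynamics

$$dY_t=Y'_t\,dt,\qquad dY'_t=-\gamma Y'_t\,dt-u\nabla f(Y_t)\,dt+\sqrt{2\gamma u}\,dB_t, \tag{2}$$

which we always start at $(0,0)$. Besides Itô calculus, we use two published facts. Neither concerns an algorithm. The first is the entropy form of Girsanov's theorem, and the second supplies the constants $\Gamma_0$ and $\mu_*$ in the statement.

**Fact 1** (Lehec 2013, Proposition 1). *Let $B$ be a Brownian motion on a filtered probability space, and let $\beta$ be adapted with $\mathbb E\int_0^T|\beta_t|^2dt<\infty$. The law of $(B_t+\int_0^t\beta_s\,ds)_{t\le T}$ has relative entropy at most $\frac12\mathbb E\int_0^T|\beta_t|^2dt$ with respect to Wiener measure.*

**Fact 2** (Eberle, Guillin, and Zimmer 2019, Corollary 2.6). *Suppose that $\nabla f$ is Lipschitz, $f_*=\min f$ exists, and for some $\lambda_0\in(0,\frac14]$ and $A_0>0$,*

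$$\tfrac12\langle x,\nabla f(x)\rangle\ge\lambda_0\Big(f(x)-f_*+\frac{\gamma^2}{4u}|x|^2\Big)-A_0\quad\text{for all }x.$$

*Then there are explicit constants $\Gamma_0,\mu_*>0$ such that*

$$\mathcal W_2(p_{Y_t},p^*)\le\Gamma_0e^{-\mu_*t}\quad\text{for all }t\ge0. \tag{3}$$

Here $\Gamma_0=\mathcal O(1/\mu_*)$, up to factors polynomial in the parameters. The second term of the original theorem is this same bound on the diffusion, and Zhang et al. call $\mu_*$ the spectral gap. Our theorem holds for any pair $(\Gamma_0,\mu_*)$ satisfying (3).

## Methodology

Let $\nabla F(x,\xi)$ be a stochastic gradient, and let $\xi_0,\xi_1,\dots$ be i.i.d. samples independent of $B$. Put $\psi(t)=(1-e^{-\gamma t})/\gamma$.

**Algorithm 1** (HSG-HMC; Zhang et al. 2021). Start from $x_0=v_0=0$ and $g_0=\nabla F(x_0,\xi_0)$. For $k\ge0$, set

$$\begin{aligned}
x_{k+1}&=x_k+\psi(\eta)v_k-\tfrac u\gamma\big(\eta-\psi(\eta)\big)g_k+\sqrt{2\gamma u}\int_0^\eta\psi(\eta-s)\,dB_{k\eta+s},\\
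v_{k+1}&=e^{-\gamma\eta}v_k-u\psi(\eta)g_k+\sqrt{2\gamma u}\int_0^\eta e^{-\gamma(\eta-s)}\,dB_{k\eta+s},\\
g_{k+1}&=\nabla F(x_{k+1},\xi_{k+1})+(1-\rho_{k+1})\big(g_k-\nabla F(x_k,\xi_{k+1})\big).
\end{aligned}$$

The weights are $\rho_k=1/k$ unless stated otherwise. By the Itô isometry, the two integrals have the joint Gaussian law prescribed by Zhang et al. Any independent initial estimate $g_0$ with mean square error at most $G^2$ (see Assumption 1) would serve equally well.

By variation of constants, the first two lines solve (2) over one step with the gradient frozen at $g_k$. Hence $(x_k,v_k)=(X_{k\eta},V_{k\eta})$, where $X_0=V_0=0$,

$$dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-u\big(\nabla f(X_t)+r_t\big)dt+\sqrt{2\gamma u}\,dB_t, \tag{4}$$

and $r_t=g_{\lfloor t/\eta\rfloor}-\nabla f(X_t)$. We use the filtration generated by $B$ and the samples, with $\xi_k$ revealed at time $k\eta$.

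The algorithm is therefore the dynamics (2) with an adapted error $r$ in the force. With $T=K\eta$, we measure this error by

$$S=\sup_{t<T}\mathbb E|r_t|^2,\qquad R=\int_0^T\mathbb E|r_t|^2dt,\qquad H=\frac{uR}{4\gamma}.$$

## Theoretical Analysis

This section states the results, and Appendix A contains the complete proof of the main theorem. The assumptions are those of Zhang et al.

**Assumption 1** (Unbiasedness and bounded variance). *For every $x$, $\mathbb E\nabla F(x,\xi)=\nabla f(x)$ and $\mathbb E|\nabla F(x,\xi)-\nabla f(x)|^2\le G^2$.*

**Assumption 2** (Mean-squared smoothness). *For every $x,y$, $\mathbb E|\nabla F(x,\xi)-\nabla F(y,\xi)|^2\le M^2|x-y|^2$.*

**Assumption 3** (Dissipativeness). *For some $m,b>0$ and every $x$, $\langle\nabla f(x),x\rangle\ge m|x|^2-b$.*

It follows that $\nabla f$ is $M$-Lipschitz, that $m\le M$, and that $f$ attains its minimum $f_*$ at some point $x^*$. Define

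$$\Delta=f(0)-f_*,\qquad \theta=\frac Mm+\frac{\gamma^2}{2um},\qquad D=4\Delta+\theta(4d+2b),\qquad \Sigma=G^2+\frac{uM^2}{\gamma^2}(\Delta+d).$$

Note that $D\ge4\theta\ge4$. Smoothness gives $|\nabla f(0)|^2\le2M\Delta$, and so

$$f(x)-f_*\le2\Delta+M|x|^2. \tag{5}$$

In particular, Fact 2 applies with $\lambda_0=1/(4\theta)$ and $A_0=(b+\Delta)/2$.

As in the original theorem, let

$$C=6(\gamma^2+7u^2M^2+2ud),\qquad \Phi=\gamma^2K\eta^3+4\eta\ln K+C\eta^3K^2.$$

Our only restriction on $\eta>0$ and $K\ge1$ is

$$K\eta^2\le\min\Big\{\frac1{\gamma^2},\ \frac{\gamma^2}{6u^2M^2}\Big\}. \tag{6}$$

We begin with the gradient error.

**Lemma 1.** *Under Assumptions 1–3 and (6), $S\le12\Sigma$. If $K\ge2$, then also $R\le\frac92\Sigma\Phi$.*

The next two lemmas do not involve the estimator. They hold for the solution of (4) with any $T>0$ and any adapted error $r$ such that $S<\infty$. Put

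$$w=\min\{2DH,\ 8\theta^2uS/\gamma^2\}.$$

**Lemma 2.** *For every random variable $\zeta$ with values in $[0,1]$,*

$$\mathbb E\big[|X_T|^2\zeta\big]\le\frac{8u}{\gamma^2}\Big(w+\sqrt{D(3D+2w)}\,\|\zeta\|_2\Big).$$

Apart from the additive term $w$, this is what a fourth moment bound would give, although $X_T$ need not have a fourth moment. Taking $\zeta$ to be the relative difference between the densities of $X_T$ and $Y_T$ leads to the following estimate.

**Lemma 3.** $\displaystyle\mathcal W_2^2(p_{X_T},p_{Y_T})\le\frac{64u}{\gamma^2}\sqrt{D(3D+2w)H}.$

Inserting Lemma 1 into Lemma 3 gives the main theorem.

**Theorem 1.** *Under Assumptions 1–3 and (6), Algorithm 1 satisfies*

$$\mathcal W_2(p_{x_K},p^*)\le\Gamma_1\big(\gamma^2K\eta^3+4\eta\ln K+C\eta^3K^2\big)^{1/4}+\Gamma_0e^{-\mu_*K\eta}, \tag{7}$$

*where*

$$\Gamma_1=\frac{11\sqrt u}{\gamma}\Big[\frac{u\Sigma D}{\gamma}\Big(D+\frac{64\theta^2u\Sigma}{\gamma^2}\Big)\Big]^{1/4}.$$

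**Remark 1.** In addition to their stepsize restrictions, Zhang et al. assume

$$K\eta^2\le\frac2C\min\Big\{1,\frac{\gamma^2m}{768uM^3}\Big\}. \tag{8}$$

This alone implies (6), because $C\ge6\gamma^2$, $C\ge12u$ and $m\le M$. Theorem 1 therefore covers their whole range.

Both of their complexity bounds follow (Appendix B). As in their statements, only the dependence on $\epsilon$ and $\mu_*$ is displayed.

**Corollary 1.** *With $\eta=\tilde\Theta(\epsilon^4\mu_*^2)$, HSG-HMC reaches $\mathcal W_2$ error $\epsilon$ using $\tilde{\mathcal O}(\epsilon^{-4}\mu_*^{-3})$ samples.*

**Corollary 2.** *With the periodic weights $\rho_{k+1}=1/(1+(k\bmod\lceil1/\eta\rceil))$ and $\eta=\tilde\Theta(\epsilon^4\mu_*)$, it suffices to use $\tilde{\mathcal O}(\epsilon^{-4}\mu_*^{-2})$ samples.*

It remains to compare $\Gamma_1$ with the prefactor printed by Zhang et al., namely $\bar\Gamma_1=2\bar\Lambda(u\gamma M^2\bar{\mathcal E})^{1/4}$, where $\bar\Lambda$ and $\bar{\mathcal E}$ are recalled in Appendix C. Both are independent of $K$, $\eta$ and $\mu_*$. With the other parameters fixed, both grow like $d^{3/4}$ as $d\to\infty$ and like $m^{-3/4}$ as $m\to0$. The following comparison is not used in the proof of Theorem 1.

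**Proposition 1.** *(i) In the setting of Theorem 1, suppose that $1\le\gamma^2\le4uM$ and $u\gamma M^2\bar{\mathcal E}\Phi\le7$. Then (7) holds with $\bar\Gamma_1$ in place of $\Gamma_1$.*

*(ii) There are instances that satisfy all the hypotheses of Zhang et al. and for which (7) with $\bar\Gamma_1$ is false.*

The second condition in (i) excludes only cases in which the printed error bound exceeds $3\bar\Lambda$.

## Related Work

The algorithm and the form of (7) are due to Zhang et al. (2021), and we know of no later proof of their theorem. Our account of their argument rests on the lemmas and proof sketch in their main text, as we have not seen their appendix.

The route through uniform moment bounds, Girsanov's theorem, exponential integrability and the Bolley–Villani inequality goes back to Raginsky, Rakhlin, and Telgarsky (2017). Gao, Gürbüzbalaban, and Zhu (2018) and Zou, Xu, and Gu (2019) adapted it to underdamped dynamics. We keep its use of Girsanov's theorem and its comparison with the diffusion.

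Three other analyses are close to ours.

- Chau and Rásonyi (2019) avoid the weighted Pinsker inequality for SGHMC by comparing processes block by block. They use fourth moments of the iterates, and the contraction constants of the diffusion enter their discretization error.
- Lehec (2024) gives a short discretization analysis in which the velocity is controlled by Talagrand's inequality and Gronwall's lemma. It concerns exact gradients and total variation.
- Sahin et al. (2026) treat hybrid estimators for overdamped dynamics. Their rates are for time-averaged laws, in Fisher information and total variation.

Several of our ingredients are known. The estimator comes from Cutkosky and Orabona (2019) and Tran-Dinh et al. (2019), who absorb its error into the descent of the objective. Lemma 1 is a kinetic version of that argument. The martingale structure for weights $1/k$ is used by Li et al. (2022). The Lyapunov function is that of Mattingly, Stuart, and Higham (2002). In Lemma 3 we reprove a weighted total variation bound (Villani 2009, Theorem 6.15) and a form of the inequality of Marton (1996). What we add is Lemma 2, which lets these elementary inequalities apply with second moments alone, and the resulting proof of Theorem 1.

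## Conclusion

The guarantee for HSG-HMC follows from two separate estimates. The energy balance bounds the error in the force, and a stability bound for the dynamics turns this into a Wasserstein bound. The stability bound allows any adapted error, so it also applies to other gradient estimators.

## References

Bolley, F.; and Villani, C. 2005. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math.* 14(3): 331–352.

Chau, H. N.; and Rásonyi, M. 2019. Stochastic gradient Hamiltonian Monte Carlo for non-convex learning. arXiv:1903.10328.

Cutkosky, A.; and Orabona, F. 2019. Momentum-based variance reduction in non-convex SGD. arXiv:1905.10018.

Eberle, A.; Guillin, A.; and Zimmer, R. 2019. Couplings and quantitative contraction rates for Langevin dynamics. *Ann. Probab.* 47(4): 1982–2010.

Gao, X.; Gürbüzbalaban, M.; and Zhu, L. 2018. Global convergence of stochastic gradient Hamiltonian Monte Carlo for non-convex stochastic optimization. arXiv:1809.04618.

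Lehec, J. 2013. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49(3): 885–899.

Lehec, J. 2024. Convergence in total variation for the kinetic Langevin algorithm. arXiv:2407.09301.

Li, C. J.; Mou, W.; Wainwright, M. J.; and Jordan, M. I. 2022. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. In *COLT*.

Marton, K. 1996. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6(3): 556–571.

Mattingly, J. C.; Stuart, A. M.; and Higham, D. J. 2002. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.* 101(2): 185–232.

Raginsky, M.; Rakhlin, A.; and Telgarsky, M. 2017. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. arXiv:1702.03849.

Sahin, M. B.; Tanriverdi, A. E.; Sharif, B.; and Hashemi, A. 2026. Variance reduction for non-log-concave sampling with applications to inverse problems. arXiv:2606.16257.

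Tran-Dinh, Q.; Pham, N. H.; Phan, D. T.; and Nguyen, L. M. 2019. Hybrid stochastic gradient descent algorithms for stochastic nonconvex optimization. arXiv:1905.05920.

Villani, C. 2009. *Optimal Transport: Old and New*. Springer.

Zhang, C.; Li, Z.; Shen, Z.; Xie, J.; and Qian, H. 2021. A hybrid stochastic gradient Hamiltonian Monte Carlo method. In *AAAI* 35(12).

Zou, D.; Xu, P.; and Gu, Q. 2019. Stochastic gradient Hamiltonian Monte Carlo methods with recursive variance reduction. In *NeurIPS*.

## Appendix A: Proof of the Main Theorem

Each step of Algorithm 1 preserves square integrability, so $S<\infty$. Whenever $S<\infty$, the solution of (4) has bounded second moments on $[0,T]$, since $\nabla f$ is Lipschitz. All stochastic integrals below are therefore centered and square integrable.

For the energy $E_t=f(X_t)-f_*+|V_t|^2/(2u)\ge0$, Itô's formula gives

$$dE_t=\Big(\gamma d-\frac\gamma u|V_t|^2-\langle V_t,r_t\rangle\Big)dt+\sqrt{2\gamma/u}\,\langle V_t,dB_t\rangle. \tag{9}$$

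Only $f\in C^1$ is needed here, because $X$ has $C^1$ paths.

### Proof of Lemma 1

Let $A(t)=\int_0^t\mathbb E|V_s|^2ds$. By Cauchy–Schwarz, $\mathbb E|X_t-X_s|^2\le\eta\,(A(t)-A(s))$ whenever $0\le t-s\le\eta$.

*The velocity controls the error.* Put $e_k=g_k-\nabla f(x_k)$ and $n_k(x)=\nabla F(x,\xi_k)-\nabla f(x)$. For $k\ge1$, the update of $g_k$ reads

$$ke_k-(k-1)e_{k-1}=n_k(x_k)+(k-1)\big(n_k(x_k)-n_k(x_{k-1})\big). \tag{10}$$

The sample $\xi_k$ is independent of everything that precedes it, including $x_k$. So the right side is a martingale difference, with second moment at most $2G^2+2k^2M^2\mathbb E|x_k-x_{k-1}|^2$. Summing these moments and dividing by $k^2$ gives

$$\mathbb E|e_k|^2\le2G^2/k+2M^2\eta A(k\eta).$$

For $k=\lfloor t/\eta\rfloor$ we have $|r_t|^2\le\frac32|e_k|^2+3M^2|X_t-x_k|^2$. Hence

$$\mathbb E|r_t|^2\le\frac{3G^2}{\max(k,1)}+3M^2\eta A(t). \tag{11}$$

*The error controls the velocity.* Integrate (9) and take expectations. Using $E_0=\Delta$, $E_T\ge0$ and $|\langle V,r\rangle|\le\frac{\gamma}{2u}|V|^2+\frac u{2\gamma}|r|^2$, we obtain

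$$A(T)\le2u(\Delta/\gamma+Td)+u^2R/\gamma^2. \tag{12}$$

*Substitution.* By (6), $3u^2M^2\eta/\gamma^2\le1/(2T)$. Thus (11) and (12) give, for $t<T$,

$$\mathbb E|r_t|^2\le\frac{3G^2}{\max(k,1)}+6uM^2\eta\Big(\frac\Delta\gamma+Td\Big)+\frac R{2T}. \tag{13}$$

Take the supremum and use $R\le TS$. Since $\gamma\eta\le1$ and $\gamma^2\eta T\le1$, we get $S\le12\Sigma$.

For $K\ge2$, integrate (13) instead, using $\sum_{k=0}^{K-1}1/\max(k,1)\le2+\ln(K-1)\le3\ln K$:

$$R\le18G^2\eta\ln K+\frac{12uM^2\eta}{\gamma^2}\big(\gamma T\Delta+\gamma^2T^2d\big)\le18\Sigma\eta\,(\ln K+\gamma^2T^2)\le\tfrac92\Sigma\Phi.$$

The middle step uses $\gamma T\le1+\gamma^2T^2$ and $12\le18\ln2$. The last uses $C\ge6\gamma^2$. ∎

### Proof of Lemma 2

Put $P=V+\gamma X/2$ and

$$L=E+\frac\gamma{2u}\langle X,V\rangle+\frac{\gamma^2}{4u}|X|^2=f(X)-f_*+\frac{|P|^2}{2u}+\frac{\gamma^2|X|^2}{8u}.$$

The second expression gives $|P|^2\le2uL$ and $|X|^2\le8uL/\gamma^2$. The first, together with (5), gives $L\le2\Delta+\theta(m|X|^2+|V|^2/u)$. By (4) and (9),

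$$dL=\Big(\gamma d-\frac\gamma{2u}|V|^2-\frac\gamma2\langle X,\nabla f(X)\rangle-\langle P,r\rangle\Big)dt+\sqrt{2\gamma/u}\,\langle P,dB\rangle.$$

Let $\lambda=\gamma/(4\theta)$. By Assumption 3 and the upper bound on $L$, the first three terms of the drift sum to at most $\lambda D-2\lambda L$. The fourth is at most $\lambda L+u|r|^2/(2\lambda)$. Since $L_0=\Delta\le D$, integrating $d(e^{\lambda t}L_t)$ yields

$$L_t\le D+N_t+J_t, \tag{14}$$

where

$$N_t=\sqrt{2\gamma/u}\int_0^te^{-\lambda(t-s)}\langle P_s,dB_s\rangle,\qquad J_t=\frac u{2\lambda}\int_0^te^{-\lambda(t-s)}|r_s|^2ds.$$

For $t\le T$,

$$\mathbb EJ_t\le\min\Big\{\frac{uR}{2\lambda},\frac{uS}{2\lambda^2}\Big\}=\min\Big\{8\theta H,\frac{8\theta^2uS}{\gamma^2}\Big\}\le w.$$

Taking expectations in (14) gives $\mathbb EL_t\le D+w$. The Itô isometry and $|P|^2\le2uL$ then give

$$\mathbb EN_T^2\le\frac{2\gamma}\lambda(D+w)\le2D(D+w),\qquad\text{so}\qquad\|D+N_T\|_2^2\le D(3D+2w).$$

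Now multiply (14) by $\zeta$. Using $\zeta\le1$ on $J_T$ and Cauchy–Schwarz on the rest,

$$\mathbb E[L_T\zeta]\le w+\|D+N_T\|_2\|\zeta\|_2.$$

The claim follows from $|X_T|^2\le8uL_T/\gamma^2$. ∎

### Proof of Lemma 3

Equation (4) is equation (2) driven by the path $B_t-\sqrt{u/(2\gamma)}\int_0^tr_s\,ds$. The noise is additive and the drift is Lipschitz, so $X_T$ and $Y_T$ are the same measurable function of their driving paths. Fact 1 and the data processing inequality give $\mathrm{KL}(p_{X_T}\|p_{Y_T})\le H$.

Let $p,q$ be the densities of $X_T,Y_T$ with respect to a common measure. Set $\zeta=|p-q|/\max(p,q)\in[0,1]$, with $0/0=0$. Taylor's formula in $p$ around $q$ gives

$$p\ln\frac pq-p+q\ge\frac{(p-q)^2}{2\max(p,q)}=\tfrac12\zeta^2\max(p,q).$$

Integrating shows that $\|\zeta(X_T)\|_2$ and $\|\zeta(Y_T)\|_2$ are at most $\sqrt{2H}$.

Couple the two laws by leaving the mass $\min(p,q)$ in place and pairing the remainder arbitrarily. Since $|x-y|^2\le2|x|^2+2|y|^2$,

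$$\mathcal W_2^2(p_{X_T},p_{Y_T})\le2\int|x|^2|p-q|\le2\,\mathbb E\big[|X_T|^2\zeta(X_T)\big]+2\,\mathbb E\big[|Y_T|^2\zeta(Y_T)\big].$$

Apply Lemma 2 to $X$, and to $Y$ as the case $r=0$. The right side is at most

$$\frac{16u}{\gamma^2}\Big(w+2\sqrt{2D(3D+2w)H}\Big).$$

Finally, $w^2\le2DwH\le D(3D+2w)H$ and $1+2\sqrt2\le4$. ∎

### Proof of Theorem 1

By (3) and the triangle inequality, it suffices to show that $\mathcal W_2(p_{X_T},p_{Y_T})\le\Gamma_1\Phi^{1/4}$.

For $K\ge2$, Lemma 1 gives $H\le9u\Sigma\Phi/(8\gamma)$ and $w\le96\theta^2u\Sigma/\gamma^2$. Lemma 3 then gives the claim, since $64\sqrt{27/8}\le11^2$.

For $K=1$, drive (2) and (4) by the same $B$ and let $\delta=\sup_{t\le\eta}\|X_t-Y_t\|_2$. Then

$$X_t-Y_t=-u\int_0^t\psi(t-s)\big(\nabla f(X_s)-\nabla f(Y_s)+r_s\big)ds.$$

As $0\le\psi(t)\le t$, we have $\delta\le\frac12u\eta^2(M\delta+\sqrt S)$. Condition (6) gives $uM\eta^2\le1$ and $\gamma\eta\le1$, so

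$$\delta^4\le144u^4\Sigma^2\eta^8\le\Gamma_1^4\gamma^2\eta^3\le\Gamma_1^4\Phi. \tag{15}$$

This completes the proof. ∎

## Appendix B: Proofs of the Corollaries

Take $K=\lceil(\mu_*\eta)^{-1}\ln(2\Gamma_0/\epsilon)\rceil$. Then $T=\tilde{\mathcal O}(1/\mu_*)$, and the right side of (3) at time $T$ is at most $\epsilon/2$.

For Corollary 1, we have $\Phi=\mathcal O(\eta\ln K+\eta T^2)$. A suitable $\eta=\tilde\Theta(\epsilon^4\mu_*^2)$ satisfies (6) and gives $\Gamma_1\Phi^{1/4}\le\epsilon/2$.

For Corollary 2, let $\eta\le1$ and $\ell=\lceil1/\eta\rceil$. The martingale (10) restarts every $\ell$ steps, and $(\ell+1)\eta\le3$. So (11) holds with $k$ replaced by its position in the current period, and with $A(t)$ replaced by $A(t)-A((t-3)_+)$. Integrating,

$$R\le3G^2\eta\big(1+(T+1)(1+\ln\ell)\big)+9M^2\eta A(T).$$

If $18u^2M^2\eta\le\gamma^2$, substituting (12) gives $H=\tilde{\mathcal O}(\eta(1+T))$. Lemma 3 with $w\le2DH$ gives $\mathcal W_2^4(p_{X_T},p_{Y_T})=\mathcal O(H+H^2)$. Hence $\eta=\tilde\Theta(\epsilon^4\mu_*)$ suffices. ∎

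## Appendix C: The Printed Prefactor

The constants of Zhang et al. are

$$\bar\Lambda^2=\frac{64}{\gamma^2m}\Big(um\Delta+2Mu(4d+2b+m|x^*|^2\gamma^2)+12um+3\gamma^2\Big),$$

$$\bar{\mathcal E}=\frac{8Mu}{\gamma^2m}\Big(16(d+b)+2m|x^*|^2+\frac{16u(\gamma^2+2u)G^2}{\gamma^2}\Big)+\frac{8u\Delta}{\gamma^2}+\frac{G^2}{M^2}+\gamma ud.$$

They require $G\ge1+\max\{|\nabla F(0,\xi)|,\sigma^2\}$, where we read the undefined $\sigma^2$ as the variance of the stochastic gradient. Their stepsize condition is

$$\eta\le\min\Big\{\tfrac1{2\gamma},\ \tfrac{6M}{\gamma m},\ \tfrac{\gamma}{4(8Mu+u\gamma+22\gamma^2)},\ \tfrac2{\sqrt{4Mu+3\gamma^2}},\ \tfrac{6\gamma bu}{(4Mu+3\gamma^2)d},\ \tfrac{\gamma^3m}{48M^3u(288u+14\gamma)},\ \sqrt{\tfrac{24uM}5}\Big\}. \tag{16}$$

### Proof of Proposition 1(i)

Put $\bar H=u\gamma M^2\bar{\mathcal E}\Phi\le7$. From $1\le\gamma^2\le4uM$ we get $\theta\le3M/m$ and $uM\ge\frac14$. Hence

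$$4\bar\Lambda^2\ge64uD/\gamma^2,\qquad\gamma^2M^2\bar{\mathcal E}\ge128u^2M^2G^2+8uM^2(\Delta+d)\ge8\Sigma.$$

For $K\ge2$, Lemma 1 gives $H\le9\bar H/64\le\bar H/7\le1$. Lemma 3 with $w\le2DH$ yields

$$\mathcal W_2^2(p_{X_T},p_{Y_T})\le4\bar\Lambda^2\sqrt{(3+4H)H}\le4\bar\Lambda^2\sqrt{\bar H}=\bar\Gamma_1^2\sqrt\Phi.$$

For $K=1$, we have $\bar H\ge8u\Sigma\gamma\eta^3$. The first inequality in (15) then gives $\delta^4\le\frac94u^2\gamma^{-4}\bar H^2\le16\bar\Lambda^4\bar H=\bar\Gamma_1^4\Phi$. In both cases, add (3). ∎

### Proof of Proposition 1(ii)

Fix $0<a\le1/100$, and let $\gamma\to0$. Take $d=b=1$, $u=\gamma^2$, $M=a$, $m=a^3$, $G=2$, and

$$f(x)=mx^2/2,\qquad\nabla F(x,\xi)=mx+a\sin(x+\xi),\qquad\xi\sim\mathrm{Unif}[0,2\pi].$$

Assumptions 1–3 and the requirement on $G$ hold. Set $\eta=\gamma\sqrt a$, $h=\gamma\eta$ and $K=\lfloor10^{-4}h^{-2}\rfloor$. The fifth and seventh entries of (16) exceed $\eta$, and the others stay bounded away from zero. Since $C\sim18\gamma^2$, condition (8) reads $Kh^2\le1/6912+o(1)$. Thus all hypotheses hold for small $\gamma$.

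*The printed bound.* For small $\gamma$ we have, with absolute implied constants,

$$\bar\Lambda=\mathcal O(a^{-3/2}),\qquad u\gamma M^2\bar{\mathcal E}=\mathcal O(\gamma^3),\qquad\Phi=\mathcal O(\gamma^{-3}a^{-1/2}).$$

So $\bar\Gamma_1\Phi^{1/4}=\mathcal O(a^{-13/8})$. In the time variable $\gamma t$, the position process of (2) does not depend on $\gamma$. Hence $\mu_*$ is proportional to $\gamma$, and $\mu_*K\eta$ grows like $\gamma^{-2}$. Since $\Gamma_0$ is at most polynomial in $1/\gamma$, the second term of (7) tends to zero.

*The actual error.* After the same time change, the positions $x_k$ are those of Algorithm 1 with $\gamma=u=1$ and stepsize $h$. We use these units from now on, so $T=Kh\to\infty$. Lemma 1, applied with the valid variance bound $a^2$, gives $\|r_t\|_2\le5a$.

Drive $X$ and $Y$ by the same Brownian motion. By linearity,

$$X_t=Y_t-\int_0^t\phi(s)\,r_{t-s}\,ds,\qquad\phi''+\phi'+m\phi=0,\quad\phi(0)=0,\quad\phi'(0)=1.$$

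As $m<1/4$, the function $\phi$ is nonnegative, unimodal and at most $1$. Thus $\int_0^\infty\phi=1/m$ and $\int_0^\infty|\phi'|\le2$, which gives $\|V_t-Y_t'\|_2\le10a$.

Uniformly for $K/2\le j\le K$, the quotient $(Y_{jh}-Y_{(j-1)h})/h$ is a centered Gaussian with variance tending to $1$. For small $h$, its absolute value lies in $[1,2]$ with probability at least $1/4$. By Chebyshev's inequality, $h/2\le|x_j-x_{j-1}|\le3h$ with probability at least $1/4-400a^2\ge1/5$.

The $j$-th increment in (10) has conditional variance

$$a^2\Big(\tfrac12+j(j-1)\big(1-\cos(x_j-x_{j-1})\big)\Big).$$

Summing over $K/2\le j\le K$ and using $Kh^2\to10^{-4}$ gives $\|e_K\|_2\ge ca$ for an absolute constant $c>0$.

The same formula shows that every increment has second moment $\mathcal O(1+K^2h^2)=\mathcal O(K)$. In particular, $\|e_K\|_2$ is bounded. For fixed $s>0$, the index $k=\lfloor(T-s)/h\rfloor$ satisfies $K-k=\mathcal O(\sqrt K)$, so $\|e_K-e_k\|_2\to0$. Also $\|r_{T-s}-e_k\|_2=\mathcal O(h)$. Dominated convergence now gives

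$$\|x_K-Y_T+e_K/m\|_2\to0.$$

The target has second moment $1/m$, and $\|Y_T\|_2\to m^{-1/2}$. Therefore

$$\liminf_{h\to0}\mathcal W_2(p_{x_K},p^*)\ge ca^{-2}-2a^{-3/2}.$$

For sufficiently small $a$, this exceeds the printed bound $\mathcal O(a^{-13/8})$. ∎
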